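\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{{\sf T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nl}{n_{[l]}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the Gaussian limit of semi-supervised learning scores for large dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the theorem of Mai and Couillet stating that graph-based semi-supervised learning produces asymptotically Gaussian scores on large dimensional Gaussian mixtures. The original argument multiplies operator norm expansions of the kernel matrix, of powers of the degree matrix and of a matrix inverse. We remove the inverse by an exact conservation identity, after which the computation reduces to four scalar averages of conditionally independent variables. No random matrix theory is needed. The proof covers any number of classes, unequal covariances, the independence of the limiting vectors and the almost sure conditioning on the labelled data. It also corrects a few inaccuracies in the printed statement, and extends to all bounded values of the degree normalization parameter.
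\end{abstract}

\section{Introduction}
\label{sec:intro}

In semi-supervised classification, the classes of part of a dataset are known, and one seeks the remaining classes using all the data at once \citep{chapelle2006}. Graph-based methods join every two data vectors by an edge weighted by their similarity, and extend the known labels as smoothly as possible over this graph. Smoothness may be measured by the standard Laplacian \citep{zhu2003}, by the normalized Laplacian \citep{zhou2004}, or by any member of a one-parameter family that also contains a PageRank method \citep{avrachenkov2012}.

When the dimension $p$ is comparable to the number $n$ of data, all the weights are nearly equal, and it is not clear that such methods classify at all. For Gaussian mixtures, \citet{mai2017} determined what happens. Their main theorem says that, near the PageRank value of the parameter, the normalized scores of an unlabelled vector consist of a term common to all classes and a Gaussian fluctuation of size $1/p$ with explicit mean and covariance.

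Their proof starts from an operator norm expansion of the kernel matrix into more than twenty terms, taken from \citet{couillet2016}, who extended the work of \citet{elkaroui2010}. Powers of the degree matrix and a matrix inverse are expanded in turn. These expansions are then multiplied, in a computation that is only sketched. The random matrix approach to learning problems is developed at length by \citet{couillet2022}. The two-class result is recalled in \citep{mai2020}, where it is stressed that the inverse acts almost as the identity plus a rank-one matrix, and where centering the weights and the labels leads to a new algorithm. We know of no proof of the theorem that takes another route. In the different setting of very few labels, \citet{calder2020} identified the degree-weighted mean of the labels as the constant around which Laplacian scores concentrate, and observed that subtracting it reveals useful information.

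\medskip

We use this subtraction, and a centering of the weights, as tools of proof for the original algorithm. From the earlier analyses we keep the Taylor expansion of a single weight around the common value of the distances, and the final use of Lyapunov's theorem. The simplification comes from the following observations.
\begin{itemize}
\item Once the degree-weighted mean of the labels is subtracted, the columns of the weight matrix can be centered \emph{without changing the equations}. The centered matrix is small in the maximum row sum norm, so one propagation step gives the scores to the required precision. There is no inverse to expand.
\item The two centerings cancel \emph{exactly} the terms of the Taylor expansion that involve only one data vector. The degrees are then needed to first order only, and what remains is given by four scalar averages.
\item The resulting formula holds for all bounded values of the parameter, which enters only through an explicit ratio of degrees.
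\end{itemize}
We also construct the independent Gaussian vectors of the statement explicitly, which proves its conditional and unconditional forms together. The only results quoted are the equivalence of moments of Gaussian polynomials and the one-dimensional central limit theorem.

\medskip

\textit{Notations:} $1_K$ is the all-ones vector of $\RR^K$, $\|\cdot\|$ the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\Phi$ the standard normal distribution function. The symbol $O(\cdot)$ has its usual deterministic meaning. An event has \emph{overwhelming probability} if its complement has probability $o(n^{-r})$ for every $r$. Random variables indexed by the data are $O_*(v_n)$ if, for every $\epsilon>0$, their largest modulus is at most $n^\epsilon v_n$ with overwhelming probability. Such bounds may be added, multiplied and averaged. References to \citep{mai2017} are to the arXiv version.

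\section{The optimization framework}
\label{sec:framework}

The data $x_1,\ldots,x_n\in\RR^p$ fall into classes $\cC_1,\ldots,\cC_K$ of sizes $n_1,\ldots,n_K$. Let $L$ and $U$ be the sets of labelled and unlabelled indices, of sizes $\nl$ and $n_{[u]}$. Let $L_a\subset L$, of size $n_{[l]a}$, index the labelled data of $\cC_a$. For a family $y=(y_j)$, we write
\[
\av{y}_a=\frac1{n_{[l]a}}\sum_{j\in L_a}y_j,\qquad
\av{y}_L=\frac1{\nl}\sum_{j\in L}y_j=\sum_{a=1}^K\pi_a\av{y}_a,\qquad
\pi_a=\frac{n_{[l]a}}{\nl}.
\]
Products and powers of families are taken entrywise.

Given a function $f$, the weights and degrees are
\[
W_{ij}=f\left(\tfrac1p\|x_i-x_j\|^2\right),\qquad d_i=\sum_{j=1}^nW_{ij},\qquad D={\rm diag}(d_1,\ldots,d_n).
\]
For a parameter $\alpha\in\RR$, the score matrix $F\in\RR^{n\times K}$ is the stationary point of
$\sum_{a,i,j}W_{ij}(d_i^\alpha F_{ia}-d_j^\alpha F_{ja})^2$ under the constraints $F_{ja}=\mathbf 1_{j\in L_a}$ for $j\in L$. In block form,
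\begin{equation}
\label{eq:F}
F_{[u]}=\left(I-D_{[u]}^{-1-\alpha}W_{[uu]}D_{[u]}^{\alpha}\right)^{-1}D_{[u]}^{-1-\alpha}W_{[ul]}D_{[l]}^{\alpha}F_{[l]}.
\end{equation}
This expression involves only the numbers $(W_{ij}/d_i)(d_j/d_i)^\alpha$, so it is unchanged when $f$ is multiplied by a nonzero constant. An unlabelled $x_i$ is assigned to the class with the largest normalized score
\[
\hat F_{ia}=\frac n{n_{[l]a}}F_{ia}.
\]

Call $u\in\RR^n$ \emph{harmonic} if $d_iu_i=(Wu)_i$ for all $i\in U$. Constant vectors are harmonic, and \eqref{eq:F} says that the columns of $D^\alpha F$ are harmonic. We shall use \eqref{eq:F} only in this form.

\section{Model and Theoretical Results}
\label{sec:model}

\subsection{Model and Assumptions}

The number $K$ is fixed, the $x_j$ are independent, and $x_j\sim\cN(\mu_a,C_a)$ for $x_j\in\cC_a$. We realize them as $x_j=\mu_a+C_a^{1/2}g_j$ with independent $g_j\sim\cN(0,I_p)$. Set
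\[
\mu^\circ=\sum_a\frac{n_a}n\mu_a,\qquad \mu_a^\circ=\mu_a-\mu^\circ,\qquad
C^\circ=\sum_a\frac{n_a}nC_a,\qquad t_a=\frac{\tr(C_a-C^\circ)}{\sqrt p}.
\]
The hypotheses are those of \citet{mai2017}.

\begin{assumption}[Growth rate]
\label{ass:growth}
As $n\to\infty$, the ratios $p/n$, $n_{[l]a}/n$ and $(n_a-n_{[l]a})/n$ have positive limits $c_0$, $c_{[l]a}$ and $c_{[u]a}$. The quantities $\|\mu_a^\circ\|$, $\|C_a\|$, $t_a$ and $\alpha$ are bounded, and $\tau_p=\frac2p\tr C^\circ\to\tau>0$.
\end{assumption}

\begin{assumption}[Kernel function]
\label{ass:kernel}
The function $f$ is of class $C^3$ near $\tau$, and $f(\tau)\neq0$.
\end{assumption}

The condition $f(\tau)\ne0$ is implicit in the original theorem, which divides by $f(\tau)$. We put $c_{[l]}=\sum_ac_{[l]a}$, $c_{[u]}=\sum_ac_{[u]a}$, and
\begin{gather*}
\tilde\mu_a=\mu_a-\sum_c\pi_c\mu_c,\qquad \tilde C_a=C_a-\sum_c\pi_cC_c,\qquad
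\bar t=\sum_c\pi_ct_c,\qquad \tilde t_a=t_a-\bar t,\\
T_{ab}=\frac{\tr C_aC_b}p,\qquad \tilde T_{ab}=\frac{\tr\tilde C_a\tilde C_b}p,\qquad
f_1=\frac{f'(\tau_p)}{f(\tau_p)},\qquad f_2=\frac{f''(\tau_p)}{f(\tau_p)},\qquad \kappa=f_2-f_1^2.
\end{gather*}

Let $\cL$ be the $\sigma$-field generated by the labelled data for all $n$. The family $(g_i)_{i\in U}$ is independent of $\cL$. We write $R_i=o_\cL(1)$ if, on an event of $\cL$ of probability one,
\[
\max_{i\in U}\PP(\|R_i\|>\epsilon\mid\cL)\to0\quad\text{for every }\epsilon>0.
\]
By dominated convergence, this implies $R_i=o_P(1)$. Moreover,
\begin{equation}
\label{eq:cond}
R_i=O_*(p^{-1/2})\quad\Longrightarrow\quad R_i=o_\cL(1),
\end{equation}
because $\sum_n\PP(\max_i\|R_i\|>p^{-1/4}\mid\cL)$ then has finite expectation.

\subsection{Main Theoretical Results}

The first result is an expansion of the scores for every bounded $\alpha$. Let $\bar x_a=\av{x}_a$ and, for $x_i\in\cC_b$, define
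\begin{align*}
\zeta_i&=\frac{\|x_i-\mu_b\|^2-\tr C_b}{\sqrt p},\\
\gamma_{ab}&=-2f_1\tilde\mu_a^\T\tilde\mu_b+\kappa\,\tilde t_a\tilde t_b+2f_2\tilde T_{ab},\\
N_{ia}&=-2f_1(\bar x_a-\mu^\circ)^\T(x_i-\mu_b)+\kappa\,t_a\zeta_i,\qquad \bar N_i=\sum_c\pi_cN_{ic}.
\end{align*}

\begin{proposition}
\label{prop:expansion}
Under Assumptions~\ref{ass:growth}--\ref{ass:kernel}, the scores \eqref{eq:F} are well defined with overwhelming probability and, for unlabelled $x_i\in\cC_b$,
\begin{equation}
\label{eq:expansion}
\hat F_{ia}=\frac n{\nl}\,\frac{\av{d^{1+\alpha}}_a}{d_i^\alpha\av{d}_L}
+\frac{\gamma_{ab}+N_{ia}-\bar N_i}p+O_*(p^{-3/2}).
\end{equation}
\end{proposition}

On the exceptional event the scores may be given arbitrary values. For $\alpha=-1$, the first term of \eqref{eq:expansion} does not depend on $a$. Near this value we obtain the main theorem of \citet{mai2017}.

\begin{theorem}
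\label{thm:main}
Under Assumptions~\ref{ass:growth}--\ref{ass:kernel}, let $\alpha=-1+\beta/\sqrt p$ with $\beta=O(1)$. There are independent vectors $G_i$, $i\in U$, jointly independent of $\cL$, such that for $x_i\in\cC_b$
\begin{equation}
\label{eq:main}
p\hat F_{i\cdot}=p\left(\frac n{\nl}+z_i\right)1_K+G_i+o_\cL(1),\qquad G_i\sim\cN(m_b,\Sigma_b),
\end{equation}
where $z_i=\frac n{\nl}\frac{f_1}{\sqrt p}(\tilde t_b+\zeta_i)+O_*(p^{-1})=O_*(p^{-1/2})$ and
\begin{align*}
[m_b]_a&=-\frac{2f'(\tau)}{f(\tau)}\tilde\mu_a^\T\tilde\mu_b
+\left(\frac{f''(\tau)}{f(\tau)}-\frac{f'(\tau)^2}{f(\tau)^2}\right)\tilde t_a\tilde t_b
+\frac{2f''(\tau)}{f(\tau)}\tilde T_{ab}+\frac\beta{c_{[l]}}\frac{f'(\tau)}{f(\tau)}t_a,\\
[\Sigma_b]_{aa'}&=2\left(\frac{f''(\tau)}{f(\tau)}-\frac{f'(\tau)^2}{f(\tau)^2}\right)^2T_{bb}\,t_at_{a'}
+\frac{4f'(\tau)^2}{f(\tau)^2}[\Lambda_b]_{aa'},\\
[\Lambda_b]_{aa'}&=\mu_a^{\circ\T}C_b\mu_{a'}^\circ+\mathbf 1_{a=a'}\frac{c_0T_{ab}}{c_{[l]a}}.
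\end{align*}
In particular, the remainder in \eqref{eq:main} tends to zero in probability, both unconditionally and conditionally on almost every realization of the labelled data.
\end{theorem}

This differs from the printed statement in the leading constant, in one factor of $\Lambda_b$, and in the description of $z_i$. Section~\ref{sec:printed} shows that each change is necessary. Proposition~\ref{prop:expansion} and Theorem~\ref{thm:main} are proved in Appendices~\ref{app:prelim} and~\ref{app:proof}. Appendix~\ref{app:general}, which they do not use, gives the Gaussian limit for all bounded $\alpha$.

\section{Consequences}

\subsection{Classification accuracy}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $x_i\in\cC_b$, and suppose that the variances of $[G_i]_b-[G_i]_a$, $a\ne b$, stay bounded away from zero. Then, almost surely,
\[
\PP\left(\hat F_{ib}>\max_{a\ne b}\hat F_{ia}\;\Big|\;\cL\right)-\PP\left([G_i]_b>\max_{a\ne b}[G_i]_a\right)\to0,
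\]
and the same holds without conditioning.
\end{corollary}

\begin{proof}
When the remainder in \eqref{eq:main} has norm at most $\epsilon$, the two events can differ only if $|[G_i]_b-[G_i]_a|\le2\epsilon$ for some $a\neq b$. This has conditional probability $O(\epsilon)$.
\end{proof}

\subsection{Comparison with the printed statement}
\label{sec:printed}

\emph{The leading constant.} \citet{mai2017} write $1+z_i$ where \eqref{eq:main} has $n/\nl+z_i$. The difference can be absorbed in $z_i$, but not if $z_i$ is to tend to zero: for constant $f$, one has $\hat F_{ia}=n/\nl$ exactly.

\emph{The diagonal term.} Their main theorem has the denominator $c_{[l]}c_{[l]a}$ where $\Lambda_b$ has $c_{[l]a}$. The two agree if their $c_{[l]a}$ is read there as the limit of $n_{[l]a}/\nl$. With the convention $n_{[l]a}/n\to c_{[l]a}$ of their assumptions, the factor $c_{[l]}$ must be dropped, since Theorem~\ref{thm:main} determines the limiting law of $p(\hat F_{ia}-\hat F_{ia'})$ whatever the choice of $z_i$. Our value is the one in their Appendix~A, and in the two-class statement of \citep{mai2020}.

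\emph{The common term.} They introduce $z_i$ as a function of $x_i$, in an expansion with error of order $1/n$. Theorem~\ref{thm:main} gives this property at that precision. It can fail at the finer precision of \eqref{eq:main}, as the following example shows. Let all classes have law $\cN(0,I_p)$, and take $f(t)=t-1$, $\alpha=-1$ and $c_{[u]}>c_{[l]}$. Then $\av{d}_L/n=1+O_*(p^{-1})$ by \eqref{eq:degree} and Lemma~\ref{lem:averages} below. Computing $d_i-\av{d}_L$ exactly in \eqref{eq:expansion} gives
\[
p\sum_a\pi_a\hat F_{ia}=\frac n{\nl}\Big(p+\|x_i\|^2-\av{\|x\|^2}_L-\frac2n(x_i-\av{x}_L)^\T\sum_{j=1}^nx_j\Big)+o_P(1).
\]
Given $x_i$ and $\cL$, the main term is Gaussian with variance tending to $4c_0c_{[u]}/c_{[l]}^2$. The variance of $\sum_a\pi_a[G_i]_a$ tends to the smaller number $4c_0/c_{[l]}$. Comparing the moduli of the characteristic functions shows that no function of $x_i$ and the labelled data can serve as $z_i$ in \eqref{eq:main}.

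\section{Concluding Remarks}

Proposition~\ref{prop:expansion} separates the two effects found by \citet{mai2017}. The parameter $\alpha$ acts only through a ratio of degrees. Since $\av{d^{1+\alpha}}_a$ is proportional to $1+(1+\alpha)f_1t_a/\sqrt p+O_*(p^{-1})$, this ratio in general dominates the decision unless $\alpha$ is within $O(p^{-1/2})$ of $-1$. The second term contains no unlabelled vector other than $x_i$, which explains why the PageRank method gains asymptotically nothing from the other unlabelled data. The centering of $\tilde\mu_a$, $\tilde t_a$ and $\tilde T_{ab}$ over the labelled data also has a direct cause: in the index $a$ it comes from the subtracted constant, and in the index $b$ from the conservation identity.

\appendix

\section{Preliminaries}
\label{app:prelim}

The statements are unaffected if we divide $f$ by $f(\tau_p)$ and translate all the data by a fixed vector. We therefore assume
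\[
f(\tau_p)=1,\qquad \sum_a\pi_a\mu_a=0.
\]
Then $\mu_a=\tilde\mu_a$ and $S_a=C_a+\mu_a\mu_a^\T$ have bounded norms. We use the following notations.
\begin{itemize}
\item $\delta_j=d_j/n$ is the normalized degree.
\item $s_j=(\|x_j\|^2-\tr C^\circ)/p$, $q_{kj}=x_k^\T x_j/p$ for $k\ne j$, and $q_{kk}=0$. Thus
\[
\tfrac1p\|x_k-x_j\|^2=\tau_p+s_k+s_j-2q_{kj}\qquad(k\ne j).
\]
\item $w_a=\bar x_a-\mu_a\sim\cN(0,C_a/n_{[l]a})$ and $\bar x=\av{x}_L=\sum_a\pi_aw_a$.
\end{itemize}

A polynomial $Y$ of degree at most $m$ in jointly Gaussian variables satisfies $\|Y\|_{L^r}\le c(r,m)\|Y\|_{L^2}$ for all $2\le r<\infty$, with a constant depending only on $r$ and $m$ \citep[Chapter~5]{janson1997}. We need only $m\le4$. By Markov's inequality and a union bound, polynomially many such variables with $L^2$ norms uniformly $O(v_n)$ are $O_*(v_n)$.

Let $v$ and $A$ be a deterministic vector and symmetric matrix of bounded norms, and let $x_k\in\cC_b$, $j\ne k$. The means and variances of Gaussian linear, bilinear and quadratic forms then give
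\begin{gather}
v^\T x_k=O_*(1),\qquad x_k^\T Ax_k=\tr AC_b+O_*(\sqrt p),\qquad x_k^\T x_j=O_*(\sqrt p),\label{eq:forms}\\
v^\T w_a=O_*(p^{-1/2}),\qquad w_a^\T Aw_c=\mathbf 1_{a=c}\frac{\tr AC_a}{n_{[l]a}}+O_*(p^{-1/2}).\label{eq:means}
\end{gather}
The same bounds hold in every $L^r$. In particular, $s_k$ and $q_{kj}$ are $O_*(p^{-1/2})$, and
\begin{equation}
\label{eq:s}
\sqrt p\,s_k=t_b+\zeta_k+O_*(p^{-1/2}).
\end{equation}
Likewise $\zeta_k=O_*(1)$, and $N_{ia}=O_*(1)$ for $i\in U$, since their second moments are bounded.

\begin{lemma}[Four averages]
\label{lem:averages}
For $x_k\in\cC_b$, labelled or not,
\begin{align*}
\av{s}_a&=t_a/\sqrt p+O_*(p^{-1}),&\av{q_{k\cdot}}_a&=O_*(p^{-1}),\\
\av{s\,q_{k\cdot}}_a&=O_*(p^{-3/2}),&\av{q_{k\cdot}^2}_a&=T_{ab}/p+O_*(p^{-3/2}).
\end{align*}
The same holds for averages over the whole class $\cC_a$.
\end{lemma}

\begin{proof}
Let $Y_j$ be $s_j$, $q_{kj}$, $s_jq_{kj}$ or $q_{kj}^2$. Its $L^2$ norm is $O(\sigma)$, where $\sigma=p^{-1/2}$ in the first two cases and $\sigma=p^{-1}$ in the last two. Given $x_k$, the $Y_j$ with $x_j\in\cC_a$, $j\ne k$, are independent with a common mean. The average differs from this mean by $O(\sigma/\sqrt n)$ in $L^2$, the term $j=k$, if present, contributing $O(\sigma/n)$. This difference is a polynomial of degree at most four, hence is $O_*(\sigma/\sqrt p)$. The four conditional means are
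\[
\frac{t_a}{\sqrt p}+\frac{\|\mu_a\|^2}p,\qquad \frac{x_k^\T\mu_a}p,\qquad
\frac{x_k^\T\EE[s_jx_j]}p,\qquad \frac{x_k^\T S_ax_k}{p^2}.
\]
By the Cauchy--Schwarz inequality, $|\EE[s_jv^\T x_j]|\le\|s_j\|_{L^2}\|S_a\|^{1/2}$ for every unit vector $v$, so $\|\EE[s_jx_j]\|=O(p^{-1/2})$. Now apply \eqref{eq:forms}.
\end{proof}

\section{Proof of Proposition~\ref{prop:expansion} and Theorem~\ref{thm:main}}
\label{app:proof}

Step~1 is deterministic and reduces a harmonic vector to one propagation step. Step~2 evaluates that step and proves the proposition. Step~3 constructs the vectors $G_i$.

\subsection{Step 1: Removing the inverse}

Center each column of $W$ over the labelled rows, and set
\[
\tilde W_{ij}=W_{ij}-\av{W_{\cdot j}}_L,\qquad
\varepsilon=\max_{i\in U}\Big(|1-\delta_i|+\frac1n\sum_{j\in U}|\tilde W_{ij}|\Big).
\]

\begin{lemma}
\label{lem:flux}
Suppose $\varepsilon\le\frac12$. Let $u$ be harmonic with $\av{\delta u}_L=0$, and let $h_i=\frac1n\sum_{j\in L}\tilde W_{ij}u_j$. Then
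\[
\max_{i\in U}|u_i-h_i|\le2\varepsilon\max_{i\in U}|h_i|.
\]
\end{lemma}

\begin{proof}
Since $W$ is symmetric, $\sum_{k=1}^n(Wu)_k=\sum_{k=1}^nd_ku_k$; this is the classical conservation of current in a network. The terms with $k\in U$ agree, so
\[
\sum_{k\in L}(Wu)_k=\sum_{k\in L}d_ku_k=0.
\]
Hence $Wu=\tilde Wu$, and harmonicity at $i\in U$ reads
\[
u_i-h_i=(1-\delta_i)u_i+\frac1n\sum_{j\in U}\tilde W_{ij}u_j.
\]
Thus $\max_U|u-h|\le\varepsilon\max_U|u|\le\frac12\max_U|u-h|+\varepsilon\max_U|h|$.
\end{proof}

In particular, if $\varepsilon\le\frac12$, a harmonic vector vanishing on $L$ is zero, so $D_{[u]}-W_{[uu]}$ is invertible.

\subsection{Step 2: Taylor expansion}

For $k\ne j$, Taylor's formula at $\tau_p$ gives
\begin{equation}
\label{eq:taylor}
W_{kj}=1+f_1(s_k+s_j-2q_{kj})+\frac{f_2}2(s_k+s_j-2q_{kj})^2+O_*(p^{-3/2}).
\end{equation}
By Lemma~\ref{lem:averages} and $\sum_an_at_a=0$, the averages of $s_j$ and $q_{kj}$ over all $j\le n$ are $O_*(p^{-1})$. The weight $W_{kk}=f(0)$ is bounded. Therefore
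\begin{equation}
\label{eq:degree}
\delta_k=1+f_1s_k+O_*(p^{-1}).
\end{equation}
For $i,j\in U$, we have $\tilde W_{ij}=O_*(p^{-1/2})$ if $i\ne j$, and $\tilde W_{ii}=O_*(1)$. So $\varepsilon=O_*(p^{-1/2})$. With overwhelming probability, the degrees are positive and $\varepsilon\le\frac12$, and then \eqref{eq:F} is well defined.

Fix a class $a$, and subtract from the harmonic vector $\delta^\alpha\hat F_{\cdot a}$ its degree-weighted mean over $L$:
\begin{equation}
\label{eq:u}
u_j=\delta_j^\alpha\hat F_{ja}-\frac n{\nl}\rho,\qquad
\rho=\frac{\av{\delta^{1+\alpha}}_a}{\av{\delta}_L}=1+O_*(p^{-1/2}).
\end{equation}
The linear form
\[
\ell(y)=\frac1n\sum_{j\in L}y_ju_j=\av{\delta^\alpha y}_a-\rho\av{y}_L
\]
satisfies $\ell(\delta)=0$ and $|\ell(y)|\le O_*(1)\max_j|y_j|$. So Lemma~\ref{lem:flux} applies to $u$, with
\begin{equation}
\label{eq:h}
h_i=\ell(W_{i\cdot})-\frac1{\nl}\sum_{k\in L}\ell(W_{k\cdot}).
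\end{equation}

\paragraph{The terms that cancel.}
Let $e_k=f_1s_k+\frac{f_2}2s_k^2$. By \eqref{eq:degree}, $e_k\delta_j=e_k+f_1^2s_ks_j+O_*(p^{-3/2})$. Hence \eqref{eq:taylor} can be written
\begin{align}
W_{kj}&=(1+e_j)+e_k\delta_j+M_{kj}+O_*(p^{-3/2}),\label{eq:split}\\
M_{kj}&=-2f_1q_{kj}+\kappa\,s_ks_j+2f_2\,q_{kj}(q_{kj}-s_k-s_j).\nonumber
\end{align}
The term $1+e_j$ cancels in \eqref{eq:h} because it does not depend on $k$. The term $e_k\delta_j$ cancels because $\ell(\delta)=0$. For $k=j$, the error in \eqref{eq:split} is instead $(f(0)-1)\delta_j+O_*(p^{-1/2})$. These diagonal errors contribute to \eqref{eq:h} the amount
\[
-\frac1{\nl}\,\ell\big((f(0)-1)\delta+O_*(p^{-1/2})\big)=O_*(p^{-3/2}).
\]
We may therefore replace $W$ by $M$ in \eqref{eq:h}, with an error $O_*(p^{-3/2})$.

\paragraph{The terms that remain.}
For $x_k\in\cC_b$ and any class $c$, Lemma~\ref{lem:averages} gives
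\begin{equation}
\label{eq:M}
p\av{M_{k\cdot}}_c=-2f_1p\av{q_{k\cdot}}_c+\kappa\,t_c\sqrt p\,s_k+2f_2T_{cb}+O_*(p^{-1/2}).
\end{equation}
This is $O_*(1)$, so replacing $\rho$ by $1$ in $\ell(M_{k\cdot})$ costs $O_*(p^{-3/2})$. Replacing $\delta^\alpha$ by $1$ has the same cost, because
\[
(\delta_j^\alpha-1)M_{kj}=-2\alpha f_1^2s_jq_{kj}+O_*(p^{-3/2})
\]
and $\av{s\,q_{k\cdot}}_a=O_*(p^{-3/2})$. Thus
\begin{equation}
\label{eq:lM}
p\,\ell(M_{k\cdot})=-2f_1p\big(\av{q_{k\cdot}}_a-\av{q_{k\cdot}}_L\big)+\kappa\,\tilde t_a\sqrt p\,s_k+\frac{2f_2}p\tr\tilde C_aC_b+O_*(p^{-1/2}).
\end{equation}
When we average over $k\in L$, the factor $\sqrt p\,s_k$ becomes $\bar t+O_*(p^{-1/2})$ and $C_b$ becomes $\sum_c\pi_cC_c$. The first term becomes negligible: by \eqref{eq:forms} and \eqref{eq:means}, for each $c$,
\begin{equation}
\label{eq:double}
\frac p{\nl}\sum_{k\in L}\av{q_{k\cdot}}_c=\bar x^\T\bar x_c-\frac{\av{\|x\|^2}_c}{\nl}
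=\frac{\tr C_c}{\nl}-\frac{\tr C_c}{\nl}+O_*(p^{-1/2}).
\end{equation}
Subtract this average from \eqref{eq:lM} at an unlabelled $x_i\in\cC_b$. We obtain
\begin{align*}
p\,h_i&=-2f_1x_i^\T(\bar x_a-\bar x)+\kappa\,\tilde t_a(\sqrt p\,s_i-\bar t)+2f_2\tilde T_{ab}+O_*(p^{-1/2})\\
&=\gamma_{ab}+N_{ia}-\bar N_i+O_*(p^{-1/2}),
\end{align*}
where the second line uses \eqref{eq:s} and $\mu_b^\T(\bar x_a-\bar x)=\tilde\mu_b^\T\tilde\mu_a+O_*(p^{-1/2})$.

In particular $h_i=O_*(p^{-1})$, so Lemma~\ref{lem:flux} gives $u_i=h_i+O_*(p^{-3/2})$. By \eqref{eq:u} and \eqref{eq:degree},
\[
\hat F_{ia}=\frac n{\nl}\rho\,\delta_i^{-\alpha}+h_i+O_*(p^{-3/2}).
\]
This proves Proposition~\ref{prop:expansion}. \qed

\subsection{Step 3: Central limit theorem}

The ratio of degrees in \eqref{eq:expansion} is $Z_i\av{\delta^{1+\alpha}}_a$, where, by \eqref{eq:degree}, \eqref{eq:s} and Lemma~\ref{lem:averages},
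\begin{equation}
\label{eq:Z}
Z_i=\frac{\delta_i^{-\alpha}}{\av{\delta}_L}=1-\frac{f_1}{\sqrt p}\big(\alpha(t_b+\zeta_i)+\bar t\big)+O_*(p^{-1}).
\end{equation}
For $1+\alpha=\beta/\sqrt p$, we have $\delta_j^{1+\alpha}=1+\beta f_1s_j/\sqrt p+O_*(p^{-3/2})$, hence
\[
\av{\delta^{1+\alpha}}_a=1+\frac{\beta f_1t_a}p+O_*(p^{-3/2}).
\]
Set $z_i=\frac n{\nl}(Z_i-1)-\bar N_i/p$, which has the form stated in the theorem. Proposition~\ref{prop:expansion} becomes
\begin{equation}
\label{eq:linear}
p\hat F_{ia}=p\Big(\frac n{\nl}+z_i\Big)+\gamma_{ab}+\frac n{\nl}\beta f_1t_a+N_{ia}+O_*(p^{-1/2}).
\end{equation}
The deterministic term $\gamma_{ab}+\frac n{\nl}\beta f_1t_a$ is $[m_b]_a+o(1)$. It remains to approximate $N_{i\cdot}$ by a Gaussian vector.

\begin{lemma}
\label{lem:coupling}
There are independent standard Gaussian vectors $(\xi_i,\eta_i)\in\RR^K\times\RR$, $i\in U$, jointly independent of $\cL$, such that for $x_i\in\cC_b$
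\[
\big\{(\bar x_a-\mu^\circ)^\T(x_i-\mu_b)\big\}_{a=1}^K=\Lambda_b^{1/2}\xi_i+o_\cL(1),\qquad
\zeta_i=\sqrt{2T_{bb}}\,\eta_i+o_\cL(1).
\]
\end{lemma}

\begin{proof}
The first vector is $B^\T g_i$, where $B\in\RR^{p\times K}$ has columns $C_b^{1/2}(\mu_a^\circ+w_a)$. By \eqref{eq:means} and the Borel--Cantelli lemma, $B^\T B-\Lambda_b\to0$ almost surely. We now condition on a realization of the labelled data for which this holds for all $b$.

Take a polar decomposition $B=V(B^\T B)^{1/2}$ with $V^\T V=I_K$, completing $V$ by a fixed Gram--Schmidt rule if $B$ has rank less than $K$. Then $\xi_i=V^\T g_i$ is standard Gaussian and $B^\T g_i=(B^\T B)^{1/2}\xi_i$. The first claim follows, since the square root is uniformly continuous on bounded sets of nonnegative definite matrices.

Next, $\zeta_i=(g_i^\T C_bg_i-\tr C_b)/\sqrt p$. We remove from this form the $K$ directions used by $\xi_i$. Let
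\[
A=(I-VV^\T)C_b(I-VV^\T),\qquad Q_i=\frac{g_i^\T Ag_i-\tr A}{\sqrt2\,\|A\|_F}.
\]
We have $\|C_b-A\|_F\le2\sqrt K\|C_b\|=O(1)$. Hence $\|A\|_F=\sqrt{pT_{bb}}+O(1)$, where $T_{bb}\ge(\tr C_b/p)^2\to\tau^2/4>0$. Replacing $C_b$ by $A$ changes $\zeta_i$ by a centered variable of variance $2\|C_b-A\|_F^2/p$, and $Q_i$ is centered with variance one. Thus $\zeta_i=\sqrt{2T_{bb}}\,Q_i+o_\cL(1)$. Moreover $Q_i$ is a function of $(I-VV^\T)g_i$, so it is independent of $\xi_i$.

In an eigenbasis of $A$, the variable $Q_i$ is a sum of $p$ independent centered $\chi_1^2$ variables with weights $O(p^{-1/2})$. Its distribution function $\Psi$ is continuous. Lyapunov's theorem \citep[Theorem~27.3]{billingsley1995} states that sums of independent centered variables, with total variance one and third absolute moments summing to $o(1)$, converge in law to $\cN(0,1)$. Here the third moments sum to $O(p^{-1/2})$. So $\Psi\to\Phi$, uniformly because $\Phi$ is continuous. The classical quantile transform
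\[
\eta_i=\Phi^{-1}(\Psi(Q_i))
\]
is exactly standard Gaussian, and $|\Phi(\eta_i)-\Phi(Q_i)|\le\sup|\Psi-\Phi|\to0$. Since $\eta_i$ has a fixed law and $\Phi$ is continuous and strictly increasing, $Q_i-\eta_i=o_\cL(1)$.

Given $\cL$, the pair $(\xi_i,\eta_i)$ is a function of $g_i$ with law $\cN(0,I_{K+1})$. The pairs are therefore conditionally independent, with a joint conditional law that does not depend on the labelled data. This proves the independence claims.
\end{proof}

With $t=(t_1,\ldots,t_K)^\T$, define
\[
G_i=m_b-\frac{2f'(\tau)}{f(\tau)}\Lambda_b^{1/2}\xi_i
+\left(\frac{f''(\tau)}{f(\tau)}-\frac{f'(\tau)^2}{f(\tau)^2}\right)\sqrt{2T_{bb}}\,\eta_i\,t.
\]
These vectors are independent, jointly independent of $\cL$, and have laws $\cN(m_b,\Sigma_b)$. Since $\tau_p\to\tau$, Lemma~\ref{lem:coupling} gives $m_b+N_{i\cdot}=G_i+o_\cL(1)$. Together with \eqref{eq:linear} and \eqref{eq:cond}, this proves Theorem~\ref{thm:main}. \qed

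\section{Extension to all bounded $\alpha$}
\label{app:general}

In their Appendix~A, \citet{mai2017} also state a Gaussian limit for arbitrary bounded $\alpha$. Proposition~\ref{prop:expansion} already covers this case, and only the scalar $\av{\delta^{1+\alpha}}_a$ needs to be expanded further. Put $\lambda=(1+\alpha)n/\nl$, $\nu_a=\sqrt p\,\av{\zeta}_a$, and
\[
J_a=\sqrt p\,f_1t_a+f_1\|\mu_a^\circ\|^2+\frac{f_2+\alpha f_1^2}2(t_a^2+2T_{aa})+\frac{2f_2}p\tr C_aC^\circ.
\]

\begin{theorem}
\label{thm:general}
Under Assumptions~\ref{ass:growth}--\ref{ass:kernel}, there are $z_i'=O_*(p^{-1/2})$ and independent Gaussian vectors $G_i'$, jointly independent of $\cL$, such that for unlabelled $x_i\in\cC_b$
\begin{align*}
p\hat F_{i\cdot}&=p\Big(\frac n{\nl}+z_i'\Big)1_K+G_i'+\lambda f_1\nu+o_\cL(1),\\
\EE[G_i']_a&=\gamma_{ab}+\lambda\big(J_a-f_1^2t_a(\alpha t_b+\bar t)\big),\\
{\rm Cov}(G_i')&=2(\kappa-\alpha\lambda f_1^2)^2T_{bb}\,tt^\T+4f_1^2\Lambda_b.
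\end{align*}
The vector $\nu$ is $\cL$-measurable. It is within $o_P(1)$ of an $\cL$-measurable centered Gaussian vector with independent entries of variances $2c_0T_{aa}/c_{[l]a}$.
\end{theorem}

Thus $\lambda f_1\nu$ is part of the mean given the labelled data, and adds a diagonal term to the covariance otherwise. These are the two cases of the original statement. The means agree with the printed ones up to a bounded multiple of $1_K$. The factor $2$ in the covariance, present in their main theorem, is missing from their appendix. Since no rate is assumed for $\tau_p\to\tau$, the term $\sqrt p\,f_1t_a$ must be evaluated at $\tau_p$.

\begin{proof}
Average \eqref{eq:split} over $j\in L_a$ and $k\le n$. Since $\bar e=\frac1n\sum_ke_k=O_*(p^{-1})$,
\[
\av{\delta}_a=1+\bar e+\frac{f(0)-1}n+\av{e}_a+\frac1n\sum_{k=1}^n\av{M_{k\cdot}}_a+O_*(p^{-3/2}).
\]
The variable $\frac1n\sum_{k\in U}x_k^\T\bar x_a$ has variance $O(p^{-1})$, and its mean is $\mu^{\circ\T}\mu_a$ because the labelled means sum to zero. So \eqref{eq:M}, \eqref{eq:double} and $\frac1n\sum_ks_k=O_*(p^{-1})$ give
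\[
\frac pn\sum_{k=1}^n\av{M_{k\cdot}}_a=-2f_1\mu^{\circ\T}\mu_a+\frac{2f_2}p\tr C_aC^\circ+O_*(p^{-1/2}).
\]
Expanding $\|x_j\|^2$ around $\mu_a$, and applying the argument of Lemma~\ref{lem:averages} to $Y_j=s_j^2$, we get
\[
p\av{s}_a=\sqrt p\,t_a+\nu_a+\|\mu_a\|^2+O_*(p^{-1/2}),\qquad
p\av{s^2}_a=t_a^2+2T_{aa}+O_*(p^{-1/2}).
\]
Insert these estimates in the average over $L_a$ of
\[
\delta_j^{1+\alpha}=1+(1+\alpha)\Big(\delta_j-1+\frac\alpha2f_1^2s_j^2\Big)+O_*(p^{-3/2}).
\]
As $\|\mu_a\|^2-2\mu^{\circ\T}\mu_a=\|\mu_a^\circ\|^2-\|\mu^\circ\|^2$, the result is
\[
p\av{\delta^{1+\alpha}}_a=p+\chi+(1+\alpha)(J_a+f_1\nu_a)+O_*(p^{-1/2}),
\]
where $\chi=O_*(1)$ does not depend on $a$. Since $J_a+f_1\nu_a=\sqrt p\,f_1t_a+O_*(1)$, equation \eqref{eq:Z} gives
\[
Z_i(J_a+f_1\nu_a)=J_a+f_1\nu_a-f_1^2t_a(\alpha t_b+\alpha\zeta_i+\bar t)+O_*(p^{-1/2}).
\]
Set $z_i'=\frac n{\nl}\big(Z_i(1+\chi/p)-1\big)-\bar N_i/p$, and let $G_i'$ be the stated mean plus
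\[
-2f_1\Lambda_b^{1/2}\xi_i+(\kappa-\alpha\lambda f_1^2)\sqrt{2T_{bb}}\,\eta_i\,t.
\]
Proposition~\ref{prop:expansion}, Lemma~\ref{lem:coupling} and \eqref{eq:cond} now yield the expansion.

Finally, the $\nu_a$ are independent. Each is a sum of $pn_{[l]a}$ independent centered $\chi_1^2$ variables with weights $O(1/n)$ and total variance $2pT_{aa}/n_{[l]a}$. Lyapunov's theorem and the quantile transform apply to it as they did to $Q_i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Avrachenkov et~al.(2012)]{avrachenkov2012}
K.~Avrachenkov, P.~Gon\c{c}alves, A.~Mishenin, and M.~Sokol.
Generalized optimization framework for graph-based semi-supervised learning.
In \emph{SIAM International Conference on Data Mining}, 2012.

\bibitem[Billingsley(1995)]{billingsley1995}
P.~Billingsley. \emph{Probability and Measure}. Wiley, third edition, 1995.

\bibitem[Calder et~al.(2020)]{calder2020}
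J.~Calder, B.~Cook, M.~Thorpe, and D.~Slep\v{c}ev.
Poisson learning: graph based semi-supervised learning at very low label rates.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2006.11184.

\bibitem[Chapelle et~al.(2006)]{chapelle2006}
O.~Chapelle, B.~Sch\"olkopf, and A.~Zien, editors. \emph{Semi-Supervised Learning}. MIT Press, 2006.

\bibitem[Couillet and Benaych-Georges(2016)]{couillet2016}
R.~Couillet and F.~Benaych-Georges.
Kernel spectral clustering of large dimensional data.
\emph{Electronic Journal of Statistics}, 10(1):1393--1454, 2016. arXiv:1510.03547.

\bibitem[Couillet and Liao(2022)]{couillet2022}
R.~Couillet and Z.~Liao. \emph{Random Matrix Methods for Machine Learning}. Cambridge University Press, 2022.

\bibitem[El~Karoui(2010)]{elkaroui2010}
N.~El~Karoui. The spectrum of kernel random matrices. \emph{Annals of Statistics}, 38(1):1--50, 2010.

\bibitem[Janson(1997)]{janson1997}
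S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Mai and Couillet(2017)]{mai2017}
X.~Mai and R.~Couillet.
A random matrix analysis and improvement of semi-supervised learning for large dimensional data.
arXiv:1711.03404, 2017. Journal version: \emph{Journal of Machine Learning Research}, 19(79):1--27, 2018.

\bibitem[Mai and Couillet(2020)]{mai2020}
X.~Mai and R.~Couillet.
Consistent semi-supervised graph regularization for high dimensional data.
arXiv:2006.07575, 2020.

\bibitem[Zhou et~al.(2004)]{zhou2004}
D.~Zhou, O.~Bousquet, T.~N. Lal, J.~Weston, and B.~Sch\"olkopf.
Learning with local and global consistency.
In \emph{Advances in Neural Information Processing Systems 16}, 2004.

\bibitem[Zhu et~al.(2003)]{zhu2003}
X.~Zhu, Z.~Ghahramani, and J.~Lafferty.
Semi-supervised learning using Gaussian fields and harmonic functions.
In \emph{International Conference on Machine Learning}, 2003.

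\end{thebibliography}

\end{document}
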